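\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{FDR Control for Online Anomaly Detection\\ under Arbitrary Drift, without Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Krönert, Célisse and Hattab proved that a sliding Benjamini--Hochberg procedure controls the False Discovery Rate (FDR) of an infinite i.i.d.\ time series. Their theorem needs a level that depends on the unknown distribution, and either true $p$-values or a clean calibration set at every time step. A new randomized detector is described that uses one calibration set of cardinality $n$, an unlabeled warm-up of length $m$, and no label afterwards. It controls FDR at every finite or infinite horizon. After the warm-up, either the normal behavior or the anomalies may change arbitrarily, and the detector is not told which. Its power approaches that of the offline Benjamini--Hochberg procedure in the i.i.d.\ case. At level $\alpha$, with a proportion $\pi$ of well-separated anomalies, it needs $n$ of order $1/(\alpha\pi)$ and $m$ of order $1/(\alpha^2\pi)$. It recovers from any disturbance ending before time $T$ at the cost of $O(\alpha^{-2}\log T)$ missed anomalies. Lower bounds show that none of these three orders can be improved.
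\end{abstract}

\section{Introduction}

\subsection{Context}
An online anomaly detector is usually calibrated once, on data known to be normal, and then left running. If the monitored system changes, normal observations start to cross the threshold and false alarms accumulate. Refreshing the calibration set would solve the problem, but this requires labels, which are rarely available. The aim of this work is to keep the proportion of false alarms below a prescribed level when the normal behavior changes in an unknown way and the calibration set is never refreshed.

\subsection{Related works}
The starting point is Theorem~3 of Krönert, Célisse and Hattab \cite{kch}. The series is an i.i.d.\ mixture with anomaly proportion $\pi$, and the Benjamini--Hochberg (BH) procedure \cite{bh} is applied at a level $\alpha'$ to the most recent $p$-values. The FDR of the infinite series is then at most $(1-\pi)\alpha$. The level $\alpha'$ has to satisfy an inequality involving two unknown expectations. The $p$-values are either exact or computed from clean calibration sets of a prescribed cardinality, renewed at each step. When these sets are cleaned with the decisions of the detector instead of the true labels, the experiments of \cite{kch} report an FDR of $0.335$ for a target of $0.1$.

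Alpha-investing and its successors \cite{fs,jm,saffron,rebjock} give guarantees at finite horizons, but the null $p$-values must remain valid forever. The same holds for methods that reuse one calibration set. These include offline conformal BH \cite{bates,mr}, the online rules LOND and e-LOND \cite{zrj,xr}, and alpha-investing applied to the calibration-conditional $p$-values of \cite{bates}. The order $1/(\alpha\pi)$ for the calibration set appears in the offline analysis of Mary and Roquain \cite{mr}. The procedure of \cite{gsw} adapts to a varying signal, with an asymptotic and model-based guarantee. Recent methods use feedback \cite{humbert,gaif,mart}, and \cite{mart} controls a time average of local false discovery proportions on arbitrary streams. They need the true status of at least every alarm. To our knowledge, no earlier method controls FDR under arbitrary changes of the normal behavior without further labels.

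Several ingredients used below are borrowed. Expressing precision through recall and alarm rate is classical in learning from positive and unlabeled data \cite{ll}. Lower bounds on the anomaly proportion from a normal and an unlabeled sample are studied in \cite{bls}. Wealth accounting comes from \cite{fs}. Betting a fraction of the wealth, and reviving discarded options with small deposits, are standard in online learning \cite{hw,kp}. The lower bound on recovery follows the change-of-measure method of change-point detection \cite{lai}.

The contributions are the following.
\begin{itemize}
\item FDR is controlled at all horizons as soon as \emph{one} of the two components of the mixture keeps its initial behavior (Theorem~\ref{thm:fdr}). In the model of \cite{kch} with $\pi\le1/2$, the bound $(1-\pi)\alpha$ is recovered at every horizon, with a single calibration set and no unknown tuning parameter.
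\item A nonasymptotic power guarantee holds on every time interval, whatever happened between the warm-up and that interval (Theorem~\ref{thm:power}).
\item The calibration set cardinality, the warm-up length and the cost of recovery are optimal up to absolute constants (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Description of the paper}
Section~\ref{sec:method} presents the model and the detector. Section~\ref{sec:cal} bounds the estimation error, and Section~\ref{sec:global} derives the control of FDR. Power and optimality are studied in Section~\ref{sec:power}. All proofs are in Appendix~\ref{sec:proofs}.

\section{FDR control under drift}\label{sec:method}

\subsection{Statistical framework}
Each observation is summarized by a real atypicity score $S_t$, $t\ge1$. Its unobserved label $A_t$ equals $1$ for an anomaly and $0$ otherwise. The detector also receives calibration scores $C_1,\dots,C_n$. They are i.i.d., with unknown tail function $F(u)=\PP(C_1\ge u)$. The times $1,\dots,m$ form the \emph{warm-up}. Let $(\cF_t)$ be a filtration such that the calibration scores and $(S_s,A_s)_{s\le t}$ are $\cF_t$-measurable.

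At time $t$ the detector takes an irrevocable decision $d_t\in\{0,1\}$, where $1$ is an alarm. It uses the scores seen so far and i.i.d.\ uniform variables $(\xi_t)$ independent of $\cF_\infty$. With $0/0=0$, set
\[
\FDP_1^T=\frac{\sum_{t\le T}(1-A_t)d_t}{\sum_{t\le T}d_t},\qquad
\FDP_1^\infty=\limsup_{T\to\infty}\FDP_1^T,\qquad
\FDR_1^T=\EE[\FDP_1^T].
\]
Thresholds are taken from a fixed finite set $\cU\subset\mathbb R$ of cardinality $J$. This set can be very fine, since $J$ only enters the power bound, through $\log J$.

\begin{definition}[Stability assumptions]\label{def:stab}
\leavevmode
\begin{itemize}
\item[\textup{(N)}] \textbf{Stable normal behavior.} For some $\pi_0\in[1/2,1]$, all $t>m$ and all $u\in\cU$,
\[
\PP(A_t=0,\ S_t\ge u\mid\cF_{t-1})\le\pi_0F(u).
\]
\item[\textup{(A)}] \textbf{Stable anomalies.} The scores $S_1,\dots,S_m$ are i.i.d.\ with tail function $G$, and for all $t>m$ and all $u\in\cU$,
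\[
\PP(A_t=1,\ S_t\ge u\mid\cF_{t-1})\ge G(u)-F(u).
\]
\end{itemize}
\end{definition}

In the mixture model of \cite{kch}, the labels are i.i.d.\ Bernoulli$(\pi)$ and anomalous scores have a tail function $H$. Thus $G=(1-\pi)F+\pi H$ and $G-F\le\pi H$. Both assumptions hold, with $\pi_0=\max(1-\pi,1/2)$.

Assumption (N) with $\pi_0=1$ is the usual setting of online testing, in which the anomalies are arbitrary. Assumption (A) says nothing about the normal scores after the warm-up. They may have trends, jumps, bursts or long memory, and they may depend on all past scores and labels. Only one of (N) and (A) will be required.

Some assumption of this kind is needed. If all observations after time $m$ are normal, i.i.d., with tail $G$, then the scores have the same law as in the mixture model, and every alarm after time $m$ is false.

\subsection{Description of the method}
Fix a level $\alpha\in(0,1/2]$ and an accuracy $\eps\in(0,1/10]$, and put
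\begin{equation}\label{eq:par}
\gamma=\eps\alpha,\qquad \beta=\alpha-3\gamma,\qquad
\kappa=\frac{\gamma^2}{10^4\log(1/\gamma)},\qquad
q=\frac1{\eps^2}\Big(\frac1n+\frac1{\alpha m}\Big).
\end{equation}
Algorithm~\ref{alg} has three components.
\begin{enumerate}
\item \textbf{Rate estimates.} Let $\hat F(u)$ and $\hat G(u)$ be the proportions of calibration and warm-up scores that are at least $u$. The rates of normal and anomalous exceedances are estimated by
\begin{equation}\label{eq:est}
\hat f(u)=\max\{(1+\eps)\hat F(u),\,q\},\qquad
\hat a(u)=(1-\gamma)\hat G(u)-(1+\eps)\hat F(u).
\end{equation}
\item \textbf{Two accounts per threshold.} With $e_t(u)=\one[S_t\ge u]$, using the threshold $u$ at time $t$ yields the gains
\begin{equation}\label{eq:gain}
x^N_t(u)=\beta e_t(u)-\hat f(u),\qquad x^A_t(u)=\hat a(u)-(1-\beta)e_t(u).
\end{equation}
The first account works as in alpha-investing: it pays for each test and is rewarded for each exceedance. The second works in reverse. It is credited with the expected number of true detections and pays for each exceedance. Alarms in excess of what the anomalies can explain therefore empty it.
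\item \textbf{Random threshold.} The threshold $u$ is used with a probability $w_t(u)$, which is limited by the poorer of its two accounts. Lower thresholds are served first. The total probability is capped by a quantity $\tau_t$ that grows with the accumulated alarm probability.
\end{enumerate}

\begin{algorithm}[ht]
\caption{Online anomaly detection with two accounts per threshold}\label{alg}
\begin{algorithmic}[1]
\Require $\alpha$, $\eps$, $\cU$, the warm-up length $m$, the calibration scores
\State Observe $S_1,\dots,S_m$ without raising alarms, and compute \eqref{eq:par} and \eqref{eq:est}
\State $\cU'\gets\{u\in\cU:\hat f(u)\le\beta,\ \hat a(u)>0\}$
\State $\bar R_m\gets0$, and $K^N(u)\gets0$, $K^A(u)\gets0$ for $u\in\cU'$
\For{$t=m+1,m+2,\dots$}
\State Add $\gamma/\big(J(t-m)(t-m+1)\big)$ to every account \Comment{Deposit}
\State $\tau_t\gets\min\{1,\kappa(\gamma+\bar R_{t-1})\}$
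\For{$u\in\cU'$ in increasing order}
\State $c_t(u)\gets\frac\gamma4\min\{K^N(u),K^A(u)\}$
\State $w_t(u)\gets\min\{c_t(u),\ \tau_t-\sum_{v<u}w_t(v)\}$
\EndFor
\State Observe $S_t$, and set $\rho_t\gets\sum_uw_t(u)e_t(u)$ and $\bar R_t\gets\bar R_{t-1}+\rho_t$
\State $d_t\gets\one[\xi_t<\rho_t]$ \Comment{Decision}
\State $K^i(u)\gets K^i(u)+w_t(u)x^i_t(u)$ for $i\in\{N,A\}$ and $u\in\cU'$
\EndFor
\end{algorithmic}
\end{algorithm}

The weights $w_t$ and the cap $\tau_t$ are $\cF_{t-1}$-measurable, and $0\le\rho_t\le\tau_t\le1$. Given $\cF_\infty$, the decisions are independent Bernoulli$(\rho_t)$ variables. From now on, sums over time start at $m+1$ and sums over thresholds range over $\cU'$.

\section{Control of the estimation error}\label{sec:cal}
The thresholds in use depend on the whole past, and a change in the series can steer the detector toward the worst estimated one. The error must therefore be bounded uniformly. Let
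\[
Z_F=\sup_u\big(F(u)-(1+\eps)\hat F(u)\big)_+,\qquad
Z_G=\sup_u\big((1-\gamma)\hat G(u)-G(u)\big)_+ .
\]
Then $F\le\hat f+Z_F$ and $\hat a\le G-F+Z_F+Z_G$.

\begin{proposition}\label{prop:est}
It holds that $\EE Z_F\le1/(\eps n)$. If the warm-up scores are i.i.d.\ with tail $G$, then $\EE Z_G\le1/(\gamma m)$. The sum of these two bounds is $\eps q$.
\end{proposition}

The proof is in Appendix~\ref{app:est}. The multiplicative margins in \eqref{eq:est} give errors of order $1/n$ and $1/m$. Errors of order $n^{-1/2}$ and $m^{-1/2}$ would require sample sizes growing like $\pi^{-2}$ instead of $\pi^{-1}$.

\section{Global control of FDR over the full time series}\label{sec:global}

\subsection{What the accounts guarantee}
For $u\in\cU'$ both gains lie in $[-1,1]$, and $w_t(u)$ is at most $\gamma/4$ times either balance. So no account becomes negative. The deposits to all accounts of one type add up to at most $\gamma$. Summing the balances gives, for every sequence of scores and every $T$,
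\begin{align}
\sum_{t\le T}\sum_uw_t(u)\hat f(u)&\le\beta\bar R_T+\gamma,\label{eq:ledN}\\
\sum_{t\le T}\sum_uw_t(u)\hat a(u)&\ge(1-\beta)\bar R_T-\gamma.\label{eq:ledA}
\end{align}
Up to estimation error, the left-hand sides bound the predicted number of false alarms under (N) and of true alarms under (A). These predictions must be accurate relative to the number of alarms, even when that number is small. This is the purpose of the cap $\tau_t$.

\begin{proposition}\label{prop:fluct}
Let $(y_t)$ be adapted, with $0\le y_t\le\rho_t$, and let $\mu_t=\EE[y_t\mid\cF_{t-1}]$. There is an $\cF_\infty$-measurable variable $\zeta\ge0$ with $\EE\zeta\le0.11\gamma$ such that, on $\{\zeta\le1/3\}$,
\[
\Big|\sum_{t\le T}(y_t-\mu_t)\Big|\le3\zeta(\bar R_T+\gamma)\qquad\text{for all }T>m .
\]
\end{proposition}

The proof is in Appendix~\ref{app:fluct}.

\subsection{Main result}

\begin{theorem}[Global FDR control under drift]\label{thm:fdr}
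Let $n,m\ge1$. For every $T\in\mathbb N\cup\{\infty\}$, Algorithm~\ref{alg} satisfies
\[
\FDR_1^T\le\pi_0\alpha\quad\text{under \textup{(N)}},\qquad\qquad
\FDR_1^T\le\alpha\quad\text{under \textup{(A)}}.
\]
The same bounds hold when $T$ is any $\cF_\infty$-measurable random horizon.
\end{theorem}

The proof is in Appendix~\ref{app:fdr}. The algorithm uses neither $\pi_0$ nor the knowledge of which assumption holds. In the i.i.d.\ mixture with $\pi\le1/2$, the first bound is $(1-\pi)\alpha$, and $T=\infty$ gives the conclusion of \cite[Theorem~3]{kch}. The expectation is over the calibration set, the series and the randomization. The horizon may be chosen after looking at all scores and labels, but it may not depend on $(\xi_t)$.

Independence within the calibration set and the warm-up is used only through Proposition~\ref{prop:est}. Suppose that each of them can be split into at most $\ell$ i.i.d.\ subsamples with the same marginal, as for stationary $(\ell-1)$-dependent scores. By subadditivity of the supremum, the bounds of Proposition~\ref{prop:est} are multiplied by $\ell$. Theorem~\ref{thm:fdr} then holds with $q$ replaced by $\ell q$.

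\section{Detection power}\label{sec:power}

\subsection{Power on every time interval}
Let $G_t(u)=\PP(S_t\ge u\mid\cF_{t-1})$. The conditional rate of normal exceedances is at most $F(u)$ under (N), and at most $G_t(u)-G(u)+F(u)$ under (A). The larger of the two bounds is $F(u)+(G_t(u)-G(u))_+$. The next result says that the detector reports almost all exceedances of any threshold for which this bound is a little below $\alpha G_t(u)$. Put
\[
B_T=\frac{16}{\gamma^2}\log\frac{JT^3}{\gamma}+\frac{14}{\kappa}\log\frac1\gamma .
\]

\begin{theorem}[Missed exceedances]\label{thm:power}
Assume that the warm-up scores are i.i.d.\ with tail $G$. Let $u\in\cU$ and $r\ge2q/\alpha$, and let $I\subset\{m+1,\dots,T\}$ be a nonempty interval. Suppose that almost surely, for all $t\in I$,
\begin{equation}\label{eq:feas}
G_t(u)\ge r\qquad\text{and}\qquad F(u)+\big(G_t(u)-G(u)\big)_+\le(1-8\eps)\,\alpha\,G_t(u).
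\end{equation}
Then there is an event $E_u\in\cF_m$, which does not depend on $I$, such that $\PP(E_u^c)\le2q/(\alpha r)$ and
\[
\EE\Big[\one_{E_u}\sum_{t\in I}\one[S_t\ge u](1-d_t)\Big]\le B_T .
\]
\end{theorem}

The proof is in Appendix~\ref{app:power}. Nothing is assumed between the warm-up and $I$. However long and severe a disturbance is, the detector resumes on its own, and the cost is logarithmic in $T$.

\begin{corollary}[Comparison with an oracle that knows the drift]\label{cor:oracle}
Let the pairs $(A_t,S_t)$ be independent of each other and of the calibration set, with $A_t\sim\mathrm{Bernoulli}(\pi)$. Let $S_t$ have tail $H$ if $A_t=1$ and tail $F_t$ if $A_t=0$, where $F_t=F$ for $t\le m$ and $F_t$ is arbitrary afterwards. Then $\FDR_1^T\le\alpha$ for all $T$.

Moreover, let $(u_t)_{m<t\le T}$ be a deterministic sequence in $\cU$ made of $k$ constant pieces. If $G_t(u_t)\ge r\ge 2q/\alpha$ and $\max\{F(u_t),F_t(u_t)\}\le(1-8\eps)\alpha G_t(u_t)$ for all $t$, then
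\[
\EE\sum_{t\le T}A_td_t\ \ge\ \Big(1-\frac{2q}{\alpha r}\Big)\sum_{t\le T}\pi H(u_t)-kB_T .
\]
\end{corollary}

The proof is in Appendix~\ref{app:oracle}. The sum on the right is the expected number of true detections of the oracle that uses $u_t$. Without drift, the condition reads $F(u)\le(1-8\eps)\alpha G(u)$. This is the condition that defines the limiting threshold of offline BH with true $p$-values \cite{gw}, at level $(1-8\eps)\alpha$. When the normal scores drift upward, it is the same condition written for the current normal distribution $F_t$, of which the detector never sees a clean sample.

\subsection{Optimality of the cardinalities and of the recovery cost}
Call \emph{reference model} the i.i.d.\ mixture in which normal scores equal $0$, anomalous scores equal $1$, and the anomaly proportion is $\pi$. Take $\cU=\{1\}$, $\eps=1/10$ and $r=\pi$. Theorem~\ref{thm:power} gives $\PP(E_1)\ge3/4$ as soon as
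\[
n\ge\frac{1600}{\alpha\pi}\qquad\text{and}\qquad m\ge\frac{1600}{\alpha^2\pi}.
\]
On $E_1$, the detector raises infinitely many alarms in the reference model. Also, $B_T=4800\,\alpha^{-2}\log T+C(\alpha)$, where $C(\alpha)$ does not depend on $T$. The next theorem matches these three orders. It applies to all detectors, including those tuned to $\pi$ and those that raise alarms during the warm-up.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\alpha\le1/8$ and $0<\pi\le1/4$. Consider any detector with $\FDR_1^T\le\alpha$ for all finite $T$ under \textup{(A)}, with $\cU=\{1\}$.
\begin{enumerate}
\item If it raises infinitely many alarms with probability at least $3/4$ in the reference model, then
\[
n\ge\frac1{8\alpha\pi}\qquad\text{and}\qquad m\ge\frac1{43\alpha^2\pi}.
\]
\item For every large enough $T$, there are an interval $I\subset\{m+1,\dots,T\}$ and a model with the following properties. The model differs from the reference model only through normal scores after time $m$ and outside $I$. With probability at least $1/4$, the interval $I$ contains at least $(\log T)/(700\alpha^2)$ anomalies and no alarm.
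\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In the second statement, \eqref{eq:feas} holds on $I$ with $u=1$ and $r=\pi$.

\section{Conclusion}
The guarantee of \cite{kch} assumes that both components of the mixture stay fixed, and relies on true $p$-values or a continuing supply of clean data. It has been shown that one calibration set and the stability of either component are enough, at every horizon, with costs of optimal order.

Some limitations remain. The detector is randomized, and the series may not react to its random draws. A surge of anomalies produces the same scores as a drift of the normal behavior, so a lasting surge makes the detector withhold alarms. Finally, the numerical constants are large and have not been optimized, and no experiments are reported.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:est}}\label{app:est}
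Kingman's inequality \cite{kingman} is used in the following form. If a random walk starts at $0$ and has i.i.d.\ increments of mean $-d<0$ and variance $\sigma^2$, then its supremum has expectation at most $\sigma^2/(2d)$.

Let $U_{(1)}\le\dots\le U_{(n)}$ be uniform order statistics, with $U_{(0)}=0$ and $U_{(n+1)}=1$. They can be written as $U_{(k)}=\Gamma_k/\Gamma_{n+1}$, where the $\Gamma_k$ are partial sums of standard exponential variables and the ratios are independent of $\Gamma_{n+1}$. Hence
\[
\EE[\Gamma_k\mid U_{(1)},\dots,U_{(n)}]=(n+1)U_{(k)} .
\]
By the quantile transform, $\hat F(u)$ is the empirical distribution function of $n$ uniform variables evaluated at $F(u)$. Therefore
\[
Z_F\le\max_{1\le k\le n+1}\Big(U_{(k)}-(1+\eps)\frac{k-1}{n+1}\Big).
\]
Conditional Jensen's inequality and Kingman's inequality give
\[
\EE Z_F\le\frac{1+\eps+\EE\sup_{k\ge0}(\Gamma_k-(1+\eps)k)}{n+1}
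\le\frac{1+\eps+1/(2\eps)}{n+1}\le\frac1{\eps n}.
\]
In the same way, with $m$ uniform variables, $Z_G\le\max_{0\le k\le m}\big((1-\gamma)k/m-U_{(k)}\big)$. Since $k/m\le(k+1)/(m+1)$,
\[
\EE Z_G\le\frac{1+\EE\sup_{k\ge0}((1-\gamma)k-\Gamma_k)}{m+1}
\le\frac{1+1/(2\gamma)}{m+1}\le\frac1{\gamma m}. \tag*{$\square$}
\]

\subsection{Proof of Proposition~\ref{prop:fluct}}\label{app:fluct}
Let $L=\log(1/\gamma)\ge\log20$. By \eqref{eq:par},
\begin{equation}\label{eq:seven}
1+\log\frac1{\kappa\gamma}=1+\log10^4+\log L+3L\le7L .
\end{equation}
The sequence $b_t=\gamma+\bar R_{t-1}+\sum_{s\le t}\mu_s$ is predictable and nondecreasing. So $M_t=\sum_{s\le t}(y_s-\mu_s)/b_s$ is a martingale. Since $0\le y_t\le\tau_t\le\min\{1,\kappa(b_t-\mu_t)\}$, the conditional variance of its increment at time $t$ is at most
\[
\frac{\tau_t\mu_t}{b_t^2}\le\int_{b_t-\mu_t}^{b_t}\frac{\min(1,\kappa x)}{x^2}\,dx .
\]
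These intervals lie in $[\gamma,\infty)$. They have disjoint interiors, because $b_t-\mu_t\ge b_{t-1}$. By \eqref{eq:seven}, the conditional variances add up to at most
\[
\int_\gamma^\infty\frac{\min(1,\kappa x)}{x^2}\,dx=\kappa\Big(1+\log\frac1{\kappa\gamma}\Big)\le7\cdot10^{-4}\gamma^2 .
\]
Put $\zeta=2\sup_t|M_t|$. Doob's $L^2$ inequality gives $\EE\zeta\le4\sqrt7\,\gamma/100\le0.11\gamma$.

Let $\Delta=|\sum_{t\le T}(y_t-\mu_t)|$. Summation by parts gives
\[
\Delta=\Big|b_TM_T-\sum_{t<T}(b_{t+1}-b_t)M_t\Big|\le\zeta b_T .
\]
Moreover $\sum_{t\le T}\mu_t\le\bar R_T+\Delta$, so $b_T\le\gamma+2\bar R_T+\Delta$. When $\zeta\le1/3$, it follows that $\Delta\le\frac32\zeta(\gamma+2\bar R_T)\le3\zeta(\bar R_T+\gamma)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fdr}}\label{app:fdr}
There is no alarm up to time $m$, so let $T>m$. Write $\bar V_T=\sum_{t\le T}(1-A_t)\rho_t$. Under (N), put $Z=Z_F$. Under (A), put $Z=Z_F+Z_G$ and $\pi_0=1$. In both cases $\EE Z\le\eps q$ by Proposition~\ref{prop:est}. Since $\hat f\ge q$, inequality \eqref{eq:ledN} gives
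\begin{equation}\label{eq:mass}
\sum_{t\le T}\sum_uw_t(u)\le\frac{\beta\bar R_T+\gamma}q .
\end{equation}

\paragraph{Step 1: a bound on $\bar V_T$.}
Under (N), apply Proposition~\ref{prop:fluct} to $y_t=(1-A_t)\rho_t$. The weights are predictable, so
\[
\mu_t\le\pi_0\sum_uw_t(u)F(u)\le\pi_0\sum_uw_t(u)\big(\hat f(u)+Z\big).
\]
By \eqref{eq:ledN} and \eqref{eq:mass}, $\sum_{t\le T}\mu_t\le\pi_0(1+Z/q)(\beta\bar R_T+\gamma)$.

Under (A), apply Proposition~\ref{prop:fluct} to $y_t=A_t\rho_t$. Now
\[
\mu_t\ge\sum_uw_t(u)\big(G(u)-F(u)\big)\ge\sum_uw_t(u)\big(\hat a(u)-Z\big).
\]
By \eqref{eq:ledA} and \eqref{eq:mass}, $\bar R_T-\sum_{t\le T}\mu_t\le(1+Z/q)(\beta\bar R_T+\gamma)$. Here $\bar V_T=\bar R_T-\sum_{t\le T}y_t$.

In both cases, on $\{\zeta\le1/3\}$ and for all finite $T$,
\begin{equation}\label{eq:V}
\bar V_T\le\pi_0(1+Z/q)(\beta\bar R_T+\gamma)+3\zeta(\bar R_T+\gamma).
\end{equation}

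\paragraph{Step 2: averaging over the randomization.}
Condition on $\cF_\infty$ and let $T$ be finite. Put $h=\kappa(\bar R_T+\gamma)$, so that $\rho_t\le h$ for $t\le T$. Let $R^{(t)}$ be the number of alarms up to time $T$ at times other than $t$. By conditional independence,
\[
\EE\Big[\frac1{1+R^{(t)}}\Bigm|\cF_\infty\Big]
=\int_0^1\prod_{s\le T,\,s\ne t}(1-\rho_sz)\,dz
\le\int_0^1e^{-(\bar R_T-\rho_t)z}\,dz .
\]
Multiplying by $(1-A_t)\rho_t$ and summing over $t$ shows that $\EE[\FDP_1^T\mid\cF_\infty]$ is at most $\bar V_T$. When $\bar R_T>1$, it is also at most
\[
\min\Big\{1,\frac{\bar V_T}{\bar R_T-h}\Big\}\le\frac{\bar V_T+h}{\bar R_T}.
\]
It is thus at most $(\bar V_T+h)/\max(1,\bar R_T)$ in all cases. Together with \eqref{eq:V}, this yields
\begin{equation}\label{eq:Xi}
\EE[\FDP_1^T\mid\cF_\infty]\le\Xi:=\pi_0(1+Z/q)(\beta+\gamma)+(3\zeta+\kappa)(1+\gamma).
\end{equation}
This also holds on $\{\zeta>1/3\}$, where $\Xi>1$.

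\paragraph{Step 3: the infinite horizon.}
Keep conditioning on $\cF_\infty$, with $\zeta\le1/3$. If $\bar R_\infty<\infty$, there are finitely many alarms almost surely, and \eqref{eq:Xi} extends to $T=\infty$ by dominated convergence. Suppose that $\bar R_\infty=\infty$. Since $\sum_t\rho_t/(1+\bar R_t)^2<\infty$, Kolmogorov's strong law gives
\[
\sum_{t\le T}d_t=\bar R_T+o(\bar R_T),\qquad\sum_{t\le T}(1-A_t)d_t=\bar V_T+o(\bar R_T).
\]
Hence $\FDP_1^\infty=\limsup_T\bar V_T/\bar R_T\le\Xi$ by \eqref{eq:V}.

\paragraph{Step 4: conclusion.}
The variable $\Xi$ does not depend on $T$, so \eqref{eq:Xi} holds for every $\cF_\infty$-measurable horizon. Finally,
\[
\EE\,\Xi\le\pi_0(1+\eps)(\alpha-2\gamma)+(0.33\gamma+\kappa)(1+\gamma)
\le\pi_0(\alpha-\gamma)+\frac\gamma2\le\pi_0\alpha,
\]
where $\gamma=\eps\alpha\le1/20$, $\kappa\le\gamma/100$ and $\pi_0\ge1/2$ have been used. \hfill$\square$

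\subsection{Proof of Theorem~\ref{thm:power}}\label{app:power}
The argument $u$ is omitted from the notation.

\paragraph{Step 1: the event $E_u$.}
Let $g_0=\max(r,F/\alpha)$ and
\[
E_u=\{\hat F\le F+\gamma g_0\}\cap\{\hat G\ge(1-\gamma)G\}.
\]
Condition \eqref{eq:feas} implies $G_t\ge g_0$ and $G\ge(1-\alpha)G_t\ge r/2$ for $t\in I$. By Chebyshev's inequality,
\[
\PP(E_u^c)\le\frac F{n\gamma^2g_0^2}+\frac1{m\gamma^2G}
\le\frac{\alpha}{n\gamma^2r}+\frac2{m\gamma^2r}\le\frac{2q}{\alpha r}.
\]
Work on $E_u$ from now on. Fix $t\in I$ and write $g=G_t$. As $F+\gamma g\le\alpha g$,
\[
(1+\eps)\hat F\le(1+\eps)(F+\gamma g)\le F+2\gamma g\le(\alpha-6\gamma)g .
\]
Also $q\le\alpha g/2\le(\alpha-4\gamma)g$, and
\[
\hat a\ge(1-2\gamma)\min(G,g)-F-2\gamma g\ge g-(g-G)_+-F-4\gamma g\ge(1-\alpha+4\gamma)g .
\]
Since $\beta=\alpha-3\gamma$, these inequalities give
\begin{equation}\label{eq:margin}
\hat f\le(\beta-\gamma)g,\qquad\hat a\ge(1-\beta+\gamma)g .
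\end{equation}
In particular $u\in\cU'$.

\paragraph{Step 2: both accounts of $u$ grow.}
Let $\nu^i=\EE[x_t^i\mid\cF_{t-1}]$ for $i\in\{N,A\}$. By \eqref{eq:margin}, $\nu^N\ge\gamma g$ and $\nu^A\ge\gamma g$. Moreover $\nu^A\ge\gamma\hat a/(1-\beta+\gamma)\ge\gamma\hat a$. Therefore
\[
\EE[(x^N_t)^2\mid\cF_{t-1}]\le\beta^2g+\hat f^2\le g\le\frac{\nu^N}\gamma,\qquad
\EE[(x^A_t)^2\mid\cF_{t-1}]\le\hat a+g\le\frac{2\nu^A}\gamma .
\]
Let $K^i_t$ be the balance just after the deposit at time $t$, and let $\theta^i=w_t/K^i_t\le\gamma/4$. Then $K^i_{t+1}\ge K^i_t(1+\theta^ix^i_t)$. The inequality $\log(1+z)\ge z-z^2$ for $|z|\le1/2$ gives
\[
\EE[\log K^i_{t+1}-\log K^i_t\mid\cF_{t-1}]
\ge\theta^i\nu^i\Big(1-\frac{2\theta^i}\gamma\Big)\ge\frac{\theta^i\gamma g}2\ge0 .
\]
If $w_t=c_t$, one of $\theta^N,\theta^A$ equals $\gamma/4$. Thus $\Phi_t=\log K^N_t+\log K^A_t$ satisfies
\[
\EE[\Phi_{t+1}-\Phi_t\mid\cF_{t-1}]\ge\frac{\gamma^2}8\,G_t\,\one[w_t=c_t].
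\]
At the first time of $I$, each balance is at least the current deposit, hence at least $\gamma/(JT^2)$. Up to time $T+1$, each balance is at most $\gamma+T-m\le T$. The event $\{w_t=c_t\}$ belongs to $\cF_{t-1}$, so summing over $I$ gives
\begin{equation}\label{eq:bind}
\EE\Big[\one_{E_u}\sum_{t\in I}\one[S_t\ge u]\,\one[w_t=c_t]\Big]\le\frac{16}{\gamma^2}\log\frac{JT^3}\gamma .
\end{equation}

\paragraph{Step 3: the remaining times.}
If $w_t<c_t$, the thresholds $v\le u$ carry the whole probability $\tau_t$. An exceedance of $u$ then gives $\rho_t=\tau_t$, so it is reported unless $\tau_t<1$. Each time that $\rho_t=\tau_t<1$, the quantity $\gamma+\bar R_{t-1}$ is below $1/\kappa$ and gets multiplied by $1+\kappa$. This quantity starts at $\gamma$ and never decreases. By \eqref{eq:seven}, the number of such times over the whole series is at most
\[
1+\frac{\log(1/(\kappa\gamma))}{\log(1+\kappa)}\le\frac{14}\kappa\log\frac1\gamma .
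\]
Adding this to \eqref{eq:bind} gives $B_T$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:oracle}}\label{app:oracle}
Use the natural filtration. Assumption (A) holds because $G-F\le\pi H$, so Theorem~\ref{thm:fdr} gives the FDR bound. Next,
\[
F+(G_t-G)_+=F+(1-\pi)(F_t-F)_+\le\max(F,F_t).
\]
Hence \eqref{eq:feas} holds on each piece $I$ on which $u_t$ equals a constant $u$. For $t\in I$,
\[
A_td_t\ge\one_{E_u}A_t\one[S_t\ge u]-\one_{E_u}\one[S_t\ge u](1-d_t).
\]
By independence, the first term has expectation $\PP(E_u)\pi H(u)$. Summing over $I$ with Theorem~\ref{thm:power}, and then over the $k$ pieces, gives the result. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
In all the models below, the observations are independent, anomalous scores equal $1$, and normal scores are Bernoulli variables. Let $R_T$ be the number of alarms at times $1,\dots,T$, including the warm-up.

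Call such a model \emph{unfavorable} if it satisfies (A) and $\PP(A_t=0\mid S_t=1)=4\alpha$ for all $t>m$. Given the scores and the randomization, each alarm after time $m$ is then false with probability at least $4\alpha$. The FDR constraint implies
\[
\EE\Big[\frac{(R_T-m)_+}{\max(R_T,1)}\Big]\le\frac14\qquad\text{for all finite }T .
\]
Consequently, in an unfavorable model,
\begin{equation}\label{eq:unfav}
\PP(R_\infty=\infty)\le\frac14,\qquad\PP(R_T\ge2m)\le\frac12 .
\end{equation}
The Kullback--Leibler divergence between Bernoulli laws satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

\paragraph{Calibration set cardinality.}
Let $\pi'=(1-4\alpha)\pi$ and $p=4\alpha\pi/(1-\pi')$, so that $4\alpha\pi\le p\le16\alpha\pi/3$. Take the anomaly proportion $\pi'$, and let all normal scores, including the calibration scores, be Bernoulli$(p)$. The scores $S_t$ are i.i.d.\ Bernoulli$(\pi)$, as in the reference model. Since $G(1)-F(1)=\pi-p\le\pi'$, this model is unfavorable.

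With probability $(1-p)^n$ all calibration scores equal $0$, and the detector then behaves as in the reference model. By \eqref{eq:unfav}, $\frac34(1-p)^n\le\frac14$. Hence $np\ge2/3$, and $n\ge1/(8\alpha\pi)$.

\paragraph{Warm-up length.}
Keep the anomaly proportion $\pi'$. Let normal scores equal $0$ in the calibration set and the warm-up, and be Bernoulli$(p)$ afterwards. This model is unfavorable. Its scores differ in law from those of the reference model only during the warm-up. The probabilities of $\{R_\infty=\infty\}$ in the two models differ by at least $1/2$. Pinsker's inequality gives
\[
\frac12\le m\,\mathrm{kl}(\pi',\pi)\le\frac{64}3\,m\alpha^2\pi ,
\]
and so $m\ge1/(43\alpha^2\pi)$.

\paragraph{Recovery cost.}
Let $\pi_1=\pi/(1-4\alpha)\le2\pi\le1/2$. Under $P$, the anomaly proportion is $\pi$, and normal scores equal $0$ in the calibration set and the warm-up. Later normal scores are Bernoulli variables, with the parameter that makes $P(S_t=1)=\pi_1$. This model is unfavorable.

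Let $\ell=\lfloor(\log T)/(600\alpha^2\pi)\rfloor$ and $K=\lfloor(T-m)/\ell\rfloor$. Take disjoint intervals $I_1,\dots,I_K$ of length $\ell$ in $\{m+1,\dots,T\}$. Let $P_k$ be obtained from $P$ by setting the normal scores in $I_k$ to $0$. The divergence of the law of the scores and the randomization under $P_k$ from their law under $P$ is
\[
D=\ell\,\mathrm{kl}(\pi,\pi_1)\le64\alpha^2\pi\ell\le\frac{64}{600}\log T .
\]

Let $\mathcal B_k$ be the event that fewer than $2m$ alarms occur before $I_k$. Let $\mathcal C_k$ be the event that $\mathcal B_k$ holds and $I_k$ contains an alarm. By \eqref{eq:unfav}, $P_k(\mathcal B_k)=P(\mathcal B_k)\ge1/2$. At most $2m$ of the events $\mathcal C_k$ can occur together, so $P(\mathcal C_k)\le2m/K$ for some $k$. For this $k$, the data-processing inequality gives
\[
D\ge P_k(\mathcal C_k)\log\frac K{2m}-\log2 .
\]
Since $\log(K/(2m))\sim\log T$, it follows that $P_k(\mathcal C_k)\le1/8$ for large $T$. So $I_k$ contains no alarm with $P_k$-probability at least $3/8$.

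The number of anomalies in $I_k$ is binomial, with mean $\pi\ell\sim(\log T)/(600\alpha^2)$. It exceeds $(\log T)/(700\alpha^2)$ with probability tending to $1$. The interval $I_k$ and the model $P_k$ therefore have the stated properties. \hfill$\square$

\end{document}
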